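\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\eofex}{\hfill$\blacksquare$}
\newcommand{\size}{\mathrm{size}}
\newcommand{\dnf}{\mathrm{dnf}}
\newcommand{\terms}{\mathrm{terms}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\len}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{How hard is one tree? The Complexity of Global Contrastive Explanations and Rule Sets for Decision Trees}
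\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the task of explaining how two classes of a single decision tree differ. We show that minimizing a global contrastive explanation in CNF is $\Sigma_2^p$-complete, as is minimizing a DNF rule set for one class. Both results hold already for two-class trees of logarithmic depth. We also determine the exponents of approximability of the two problems, for trees with three or more classes allowed. Let $N$ be the total length of the paths of the tree and let $\eps>0$. Approximation within $N^{1/2-\eps}$ is $\Sigma_2^p$-hard, while a randomized polynomial-time algorithm with a SAT oracle achieves $O(\sqrt N)$. Approximation within $N^{1-\eps}$ is $\coNP$-hard, while listing the paths achieves $O(N)$. Along the way, we prove that the smallest unsatisfiable subset of a 3-CNF with $M$ clauses is $\Sigma_2^p$-hard to approximate within $M^{1-\eps}$.
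\end{abstract}

\section{Introduction}

Decision trees are the standard example of a classifier whose decisions can be explained efficiently. One can test in polynomial time whether a partial assignment forces a class, or whether two trees are equivalent. As a result, many explanation problems drop by a level of the polynomial hierarchy when an arbitrary formula is replaced by a tree. In this work we ask whether this also happens when the object to be explained is a whole class, or the difference between two classes.

The question comes from the framework of Geibinger, Jaakkola, Kuusisto, Liu and Vilander \cite{geibinger}. For two classes defined by formulas $\varphi_a$ and $\varphi_b$, their \emph{global contrastive explanation} is a triple $(\theta,\theta',\chi)$ of CNF-formulas of least total size with $\theta\land\chi\equiv\varphi_a$ and $\theta'\land\chi\equiv\varphi_b$. The formula $\chi$ says what the classes share, and the other two say how they differ. Geibinger et al.\ prove $\Sigma_2^p$-completeness for arbitrary input formulas, and so they compute the triples with a solver for that class. Their case studies, however, all concern single decision trees, to which the hardness proof does not apply. A tree even comes with a correct explanation of polynomial size, namely the list of its paths. One might therefore hope that a SAT solver is enough to find an optimal explanation, and that a good one can be found with no solver at all.

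We show that, under the usual complexity assumptions, both hopes fail. The problem remains $\Sigma_2^p$-complete for one tree with two classes, $n$ features and depth $O(\log n)$. The same holds for the separator and counterfactual problems of \cite{geibinger}, with CNF outputs and class formulas as inputs. It also holds for the much older task of rewriting a class of a tree as a smallest equivalent set of rules, that is, as a smallest DNF. For all these problems the factor $n^{1-\eps}$ is $\Sigma_2^p$-hard, and randomized polynomial time with a SAT oracle suffices for the factor $n+2$.

We then determine how far one can improve on the list of paths. Table \ref{tab:results} gives the answer in terms of the total length $\len T$ of the paths. The best exponent attainable in polynomial time is $1$, unless $\mathsf P=\NP$. With randomization and a SAT oracle it is $1/2$, unless the polynomial hierarchy collapses.

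\begin{table}[ht]
\centering
\caption{Approximating the smallest rule set of a tree $T$, or the smallest global contrastive explanation in CNF. The lower bounds use two classes for rule sets and three classes for contrastive explanations.}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Factor} & \textbf{Complexity} & \textbf{Reference}\\
\midrule
$\len T^{1/2-\eps}$ & $\Sigma_2^p$-hard & Corollary \ref{cor:half}\\
$O(\len T^{1/2})$ & randomized polynomial time with a SAT oracle & Section \ref{sec:alg}\\
$\len T^{1-\eps}$ & $\coNP$-hard & Theorem \ref{thm:conp}\\
$O(\len T)$ & polynomial time & list the paths\\
\bottomrule
\end{tabular}
\label{tab:results}
\end{table}

The lower bounds have two ingredients. The first is a gap theorem of independent interest: given a 3-DNF with at most $M$ terms, it is $\Sigma_2^p$-hard to tell whether $M^{\eps}$ of the terms already form a tautology or more than $M^{1-\eps}$ are needed. The second is a way of embedding this question in a tree. The obstacle is that each leaf is itself a rule, so covering one leaf cleverly saves at most one rule. We build trees in which many leaves can share the rules that come from a small tautology, although no single rule covers many of these leaves.

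\paragraph{Related Work}
We begin with explanations for trees. A subset-minimal sufficient reason for one decision can be found in polynomial time \cite{izza}, and the cardinality-minimal version is $\NP$-complete \cite{barcelo}. Audemard et al.\ \cite{audemard} give a list of further queries that are tractable for trees and hard for other classifiers. Hardness above $\NP$ is known for quantified queries over trees, where the alternation is part of the query \cite{arenas}. Finding a smallest equivalent \emph{tree} is $\NP$-hard to approximate within any constant \cite{sieling}, but its decision version lies in $\NP$. The extraction of rules from trees goes back to Quinlan \cite{quinlan}. McTavish et al.\ \cite{mctavish} have recently proposed minimal DNFs as a representation of trees, and Marques-Silva and Ignatiev \cite{msi} showed that the Quine--McCluskey procedure used there can take exponential time.

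We next turn to formula minimization. Umans \cite{umans01} proved that minimizing a given DNF is $\Sigma_2^p$-complete, and Jaakkola \cite{jaakkola} recently obtained many-one completeness for unrestricted formulas. Umans \cite{umans99} also introduced the use of dispersers for $\Sigma_2^p$-hardness of approximation, and our use of expanders follows that idea. For DNF inputs this approach gave the exponent $1/4$. Dick and Umans \cite{dick} raised it to $1/3$ or $1/2$, depending on the variant, and matched one of their bounds by an algorithm with an $\NP$ oracle. These results do not cover trees, since a DNF may need an exponentially large tree. To our knowledge, the lower bounds previously available for our problems on trees are those inherited from truth tables. These are $\NP$-hardness and, under stronger assumptions, hardness of approximation within sublogarithmic factors \cite{allender,feldman,khot}.

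We borrow several standard devices. Unary encodings in which a term can be tested by erasing a block are familiar from hardness proofs for learning DNF \cite{alekhnovich}. Replicating the important part of a function until it dominates the cost is used in \cite{allender,feldman}. The sampling argument in Section \ref{sec:alg} follows earlier algorithms with an $\NP$ oracle \cite{bshouty,fortnow,dick}, and Lemma \ref{lem:autarky} is a form of the matching argument for unsatisfiable formulas \cite{aharoni}.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. A \textbf{term} is a conjunction of literals over distinct variables, and a \textbf{clause} is a disjunction of such literals. We identify terms with partial assignments. Two of them are \textbf{consistent} if they have a common extension. A \textbf{DNF} is a disjunction of terms and a \textbf{CNF} is a conjunction of clauses. In a 3-DNF or 3-CNF, each term or clause has at most three literals. As in \cite{geibinger}, the \textbf{size} of a formula counts the occurrences of variables in it.

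For a Boolean function $f$, let $\dnf(f)$ be the least size and $\terms(f)$ the least number of terms of a DNF for $f$. If $f$ is not constant, then $\terms(f)\le\dnf(f)$. By De Morgan's laws, $\dnf(f)$ is also the least size of a CNF for $\neg f$. An \textbf{implicant} of $f$ is a term that entails $f$. It is \textbf{prime} if no proper subterm is an implicant. We write $f|_\rho$ for the result of substituting the partial assignment $\rho$ into $f$.

A \textbf{decision tree} $T$ over $n$ Boolean \textbf{features} tests a feature at each inner node and has a class at each leaf. No path tests a feature twice, so each root-to-leaf path is a term. The \textbf{class formula} $\varphi_a$ is the disjunction of the paths ending in class $a$. The \textbf{length} $\len T$ is the sum of the lengths of all paths, which equals the total size of the class formulas. The tree is \textbf{ordered} if all paths respect one linear order of the features. It is \textbf{Boolean} if its classes are $0$ and $1$, and then it \textbf{computes} the function defined by $\varphi_1$. By inspecting paths, one can decide in polynomial time whether a term entails $\varphi_a$, whether $\varphi_a$ entails a clause, and whether the function of one Boolean tree entails that of another.

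We write $\opt$ for the optimal value of an input to a minimization problem. The problem is \textbf{$\mathcal C$-hard to approximate within a factor $\alpha$} if every language in $\mathcal C$ has a polynomial-time reduction that produces an input and a number $K$, with $\opt\le K$ for members and $\opt>\alpha K$ for non-members. Completeness refers to the decision version, which asks whether $\opt\le K$. We reduce from the $\Sigma_2^p$-complete problem $\Sigma_2\mathrm{SAT}$, which asks whether a formula $\exists u\,\forall v\,\xi(u,v)$ is true.

Our lower bounds use one substantial external result. It is the expander theorem of Guruswami, Umans and Vadhan, with their parameters set to $\alpha=1/k$ and $\eps=1/2$.

\begin{fact}[\cite{guv}]\label{fact:guv}
Fix $k\ge1$. For all $s$ and $2\le B\le 2^s$ there is a map $\Gamma:\{0,1\}^s\times[\Delta]\to[q]$, computable in time polynomial in $s$, with
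\[
\Delta=O\big((s\log B)^{k+1}\big)\quad\text{and}\quad q\le\Delta^2B^{1+1/k},
\]
such that $|\Gamma(X\times[\Delta])|\ge|X|$ for every $X\subseteq\{0,1\}^s$ with $|X|\le B$.
\end{fact}

\section{Global Explanations of a Tree}

In this section we state the problems that we study and relate them to one another. Throughout, $a$ and $b$ are distinct classes that occur in $T$.

\subsection{Comparison and Counterfactual Explanations}

We take the definitions of \cite{geibinger} with CNF outputs and apply them to class formulas. They become shorter in this case, because $\varphi_a$ and $\varphi_b$ exclude each other.

\begin{definition}\label{def:explanations}
The following three problems have the same input.

\noindent\textbf{Input:} A decision tree $T$ and classes $a$ and $b$.

\noindent\textbf{Output:} CNF-formulas of least total size that meet the relevant condition below.
\begin{enumerate}
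\item \textbf{Global contrast:} a triple $(\theta,\theta',\chi)$ with $\theta\land\chi\equiv\varphi_a$ and $\theta'\land\chi\equiv\varphi_b$.
\item \textbf{Class counterfactual:} a triple $(\theta,\theta',\chi)$ with $\theta\land\chi\equiv\varphi_a$ such that $\theta'\land\chi$ is satisfiable and entails $\varphi_b$.
\item \textbf{Class separator:} a formula $\theta$ with $\varphi_a\vDash\theta$ and $\varphi_b\vDash\neg\theta$.
\end{enumerate}
\end{definition}

In the terminology of \cite{geibinger}, the first item is the global contrastive explanation problem and the third is the minimal separator problem. The second is what both of their counterfactual problems become for $S=\{\varphi_a\}$. It falls under the non-simplified versions, whose complexity was left open there. We omit their rule of breaking ties in favour of a large $\chi$, as it does not affect the optimal total size.

\subsection{Rule Sets}

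A term that entails $\varphi_a$ can be read as a rule predicting $a$. A DNF for $\varphi_a$ is then a set of correct rules that accounts for the whole class.

\begin{definition}\label{def:rules}
The \textbf{rule size} and \textbf{rule count} problems are as follows.

\noindent\textbf{Input:} A decision tree $T$ with at least two classes, and a class $a$.

\noindent\textbf{Output:} A DNF equivalent to $\varphi_a$ that has the least size, respectively the least number of terms.
\end{definition}

We call the five problems of Definitions \ref{def:explanations} and \ref{def:rules} the \textbf{tree problems}. Each has a \textbf{path solution} of value at most $2\len T$. For a DNF we take $\varphi_a$ itself. For a CNF describing a class we negate the paths of the other classes, and in a triple we put $\chi=\top$. Thus all the decision versions are in $\Sigma_2^p$. We guess a solution of polynomial size, together with a model of $\theta'\land\chi$ where needed, and check the entailments universally.

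\begin{example}\label{ex:consensus}
Let $f=(z_1\land x)\lor(z_2\land\neg x)$. The tree that tests $z_1$, then $z_2$, and then $x$ if necessary has three accepting paths:
\[
z_1\land z_2,\qquad z_1\land\neg z_2\land x,\qquad \neg z_1\land z_2\land\neg x.
\]
The last two can be shortened to $z_1\land x$ and $z_2\land\neg x$. The first cannot be shortened, but it is now redundant. On its leaf the other two rules reduce to $x$ and $\neg x$, which form a tautology. Our lower bounds exploit this effect on a large scale.\eofex
\end{example}

The next lemma allows us to work with DNFs in all the hardness proofs.

\begin{lemma}\label{lem:transfer}
Let $T$ be a Boolean tree computing a non-constant function $f$. Let $T^*$ test a new feature $y$, output a new class $2$ if $y=1$, and continue as $T$ otherwise.
\begin{enumerate}
\item On $(T,0,1)$, the class separator problem has optimum $\dnf(f)$.
\item On $(T,0,1)$, the global contrast and class counterfactual problems have optima between $\dnf(f)$ and $\dnf(f)+\dnf(\neg f)$.
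\item On $(T^*,0,2)$, these two problems have optima between $\dnf(f)$ and $\dnf(f)+2$. Moreover, $\len{T^*}\le2\len T+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The separators in item 1 are exactly the CNFs for $\neg f$. Let $\eta_0$ and $\eta_1$ be smallest CNFs for $\neg f$ and $f$. In item 2, the formula $\theta\land\chi$ must be a CNF for $\neg f$, and $(\eta_0,\eta_1,\top)$ is a solution. In item 3, setting $y=0$ in $\theta\land\chi$ gives a CNF for $\neg f$, and $(\neg y\land\eta_0,y,\top)$ is a solution. The bound on the length holds because $T$ has at most $\len T$ leaves.
\end{proof}

\section{Computational Complexity}

We first prove a gap theorem for tautologies. We then embed it in trees in two ways. The first embedding is simple and gives shallow trees. The second is economical in the length of the tree and gives the exponents in Table \ref{tab:results}.

\subsection{Small Tautologies}

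For a DNF $\Phi$, let $\core(\Phi)$ be the least number of terms of $\Phi$ whose disjunction is a tautology. If $\Phi$ is not a tautology, we put $\core(\Phi)=\infty$.

\begin{theorem}\label{thm:core}
For every $\delta>0$ there is a polynomial-time reduction that maps an instance of $\Sigma_2\mathrm{SAT}$ to a number $M$ and a 3-DNF tautology $\Phi$ with at most $M$ terms, such that
\begin{enumerate}
\item if the instance is true, then $\core(\Phi)\le M^{\delta}$, and
\item if the instance is false, then $\core(\Phi)>M^{1-\delta}$.
\end{enumerate}
The number $M$ is written in unary and is at least the length of the instance.
\end{theorem}

We construct the negation of $\Phi$. It describes a layered memory in which every stored string $x$ forces $x0$ and $x1$ to be stored on the next level. A string $u$ on the last level must come with some $v$ that falsifies $\xi(u,v)$. Each string has few possible addresses, so few constraints are needed to follow a correct $u$ to a contradiction. On the other hand, the addresses leave enough freedom to avoid collisions among many strings.

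\begin{proof}
Let the instance be $\exists u\,\forall v\,\xi(u,v)$. By adding unused variables to $u$, we may assume that $u$ has $s$ variables, that $\xi$ has length at most $s$, and that $s$ is large. Fix an integer $k\ge\max(3,7/\delta)$. Let $B=s^e$, where $e\ge k(k+2)$ is a constant chosen below. Fact \ref{fact:guv} gives a map $\Gamma$ with
\[
\Delta\le s^{k+2}\le B^{1/k}\quad\text{and}\quad q\le B^{1+3/k}.
\]
We apply $\Gamma$ to shorter strings by padding them with zeros, and we write $\Gamma(x)$ for the set $\Gamma(\{x\}\times[\Delta])$.

\emph{The constraints.} A \textbf{cell} is a triple $(j,w,i)$ with a level $j\in\{0,\dots,s\}$, an address $w\in[q]^k$ and an index $i\in[5]$. For $j<s$, its \textbf{successors} are the $5q$ cells $(j+1,\,w_2\cdots w_k\gamma,\,i')$. One cell of level $0$ is the root. Each cell has its own Boolean variables, which encode the following data:
\begin{itemize}
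\item a bit saying whether the cell is active, and a key in $\{0,1\}^j$;
\item if $j<s$, two pointers $\pi_0,\pi_1\in[\Delta]\times[5]$, encoded so that every bit pattern denotes some pointer;
\item if $j=s$, a value for $v$.
\end{itemize}
There are three kinds of constraints.
\begin{enumerate}
\item[(a)] The root is active.
\item[(b)] For each cell $C$, each bit $\beta$, and each successor $C'$ of $C$ with last address letter $\gamma$ and index $i'$: if $C$ is active with key $x$, and $\pi_\beta=(y,i')$ for some $y$ with $\Gamma(x\beta,y)=\gamma$, then $C'$ is active with key $x\beta$.
\item[(c)] For each cell of level $s$: if it is active with key $u$ and value $v$, then $\xi(u,v)$ is false.
\end{enumerate}
There are at most $56sq^{k+1}$ constraints, and each involves at most two cells. We turn each of them into a 3-CNF by the Tseitin transformation, with auxiliary variables private to that constraint. This takes at most $s^{e_0}$ clauses per constraint, where $e_0$ depends only on $k$, since the running time in Fact \ref{fact:guv} is polynomial in $s$ for all $B\le2^s$. Choose $e$ so that $56s^{e_0+1}\le B$. The number of clauses is then at most $Bq^{k+1}\le B^{k+6}=:M$. Let $\Phi$ be the negation of this CNF.

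By (a) and (b), a satisfying assignment would make each of the $2^s$ strings the key of some cell of level $s$. There are only $5q^k<2^s$ such cells, so $\Phi$ is a tautology.

\emph{True instances.} Suppose that $\xi(u,v)$ holds for all $v$. Let $H_0$ contain just the root. Let $H_{j+1}$ consist of those successors of cells in $H_j$ whose last address letter is in $\Gamma(u_1\cdots u_{j+1})$. Each of the $k$ address letters of a cell in $H_j$ has at most $\Delta$ possible values, so $|H_j|\le5\Delta^k\le5B$.

Take constraint (a), the constraints (b) from $H_j$ to $H_{j+1}$ with $\beta=u_{j+1}$ for all $j<s$, and the constraints (c) for $H_s$. By induction, they force some cell of $H_j$ to be active with key $u_1\cdots u_j$. For $j=s$ this contradicts (c). We have used at most $1+25sB\Delta+5B\le31sB^2$ constraints. Hence $\core(\Phi)\le B^3\le M^\delta$.

\emph{False instances.} Put $L=B^{k-1}\ge M^{1-\delta}$ and select any $L$ constraints. We show that they can be satisfied together, which gives $\core(\Phi)>L$. Call a cell \emph{used} if a selected constraint involves it. At most $2L$ cells are used. Define
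\[
\lambda_i=2L(2/B)^i+4\qquad(0\le i\le k).
\]
Since $B$ is large, we have $\lambda_k\le5$ and $2\lambda_i/B+2\le\lambda_{i+1}$ for $i<k$.

For each level $j$ we choose a set $X_j\subseteq\{0,1\}^j$ and place its members in distinct cells of that level. We maintain the following invariant.
\begin{quote}
For $0\le i\le k$, at most $\lambda_i$ members of $X_j$ have addresses ending in any given $i$ letters.
\end{quote}
The set $X_0$ contains the empty string, which is placed in the root.

Given $X_j$, list all children $x0$ and $x1$ of strings $x\in X_j$. Sort them lexicographically by the address of the parent, read backwards. The children whose parents' addresses end in $i$ given letters then form an interval of length at most $2\lambda_i$. Cut the list into consecutive runs of $B$ children, the last run possibly shorter. By Fact \ref{fact:guv} and Hall's theorem, we can choose a letter $\gamma\in\Gamma(x\beta)$ for each child $x\beta$ so that the letters within each run are distinct. If the parent has address $w$, give the child the address $w_2\cdots w_k\gamma$.

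An interval of length at most $2\lambda_i$ meets at most $2\lambda_i/B+2$ runs, and each run uses a letter at most once. So for $i<k$, at most $\lambda_{i+1}$ children have addresses ending in any given $i+1$ letters. In particular, at most five children share an address, and we can use the index to place all children in distinct cells. Let $X_{j+1}$ consist of the children whose cells are used. Then $|X_{j+1}|\le2L\le\lambda_0$, so the invariant holds.

Now make a cell active exactly if it holds a member of some $X_j$, and let that member be its key. Set its pointers according to the places chosen for the two children, whether or not they were kept. On level $s$, give each active cell with key $u$ a value $v$ that falsifies $\xi(u,v)$. Such a value exists because the instance is false. Constraints (a) and (c) now hold. If the premise of a selected constraint (b) holds, then the child $x\beta$ was placed in $C'$. As $C'$ is used, the child was kept, and so the conclusion holds. Finally, the auxiliary variables of the selected constraints can be set independently of each other.
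\end{proof}

Negating $\Phi$ gives the following statement. Its exponent is optimal, since returning all clauses achieves the factor $M$.

\begin{corollary}
For every $\eps>0$, the least number of clauses in an unsatisfiable subset of an unsatisfiable 3-CNF with $M$ clauses is $\Sigma_2^p$-hard to approximate within $M^{1-\eps}$.
\end{corollary}

\subsection{The Case of Shallow Trees}

The formula $\Phi$ is too complex for a small tree to evaluate term by term. We therefore add \emph{selector} variables $z$ and arrange that, for each value of $z$, the tree evaluates at most one term of $\Phi$. We write $x$ for the variables of $\Phi$. The \textbf{$x$-part} of a term consists of its literals over these variables.

\begin{theorem}\label{thm:shallow}
Each of the five tree problems is $\Sigma_2^p$-complete, and for every $\eps>0$ it is $\Sigma_2^p$-hard to approximate within $n^{1-\eps}$. Both claims hold for ordered Boolean trees of depth $O(\log n)$.
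\end{theorem}
\begin{proof}
We may assume $\eps<1$. Take $\Phi$ and $M$ from Theorem \ref{thm:core} with $\delta=\eps/3$. Put $c=2\lceil\log M\rceil$, $R=16c$ and $e=2R$.

Greedily choose words of length $c$ over $16$ letters with pairwise Hamming distance at least $c/2$. Each choice excludes at most $2^c16^{c/2}=8^c$ words, so we find at least $2^c\ge M$ words in polynomial time. View each word as a $c$-element subset of $[c]\times[16]$, and identify the latter set with $[R]$. Assign to each term $t$ of $\Phi$ its own such set $S(t)$. The union of two of these sets has at least $3c/2$ elements, so any smaller subset of $[R]$ contains at most one of them.

For each $h\in[R]$ take a block of two variables $z_{h,0}$ and $z_{h,1}$. Let $J(z)$ be the set of blocks that contain a true variable. Call $z$ \textbf{plain} if every block contains exactly one true variable. With further variables $y$, define
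\begin{align*}
g(z,x)&:=\big[\,|J(z)|\ge3c/2\,\big]\ \lor\bigvee_{t\,:\,S(t)\subseteq J(z)}t(x),\\
P(y)&:=\bigwedge_{i\in[e]}(y_{i,0}\lor y_{i,1}),\\
f(z,y,x)&:=g(z,x)\land\big([\,z\text{ is not plain}\,]\lor P(y)\big).
\end{align*}
An ordered tree computes $f$ by reading all of $z$ and $y$ and then at most three variables of $x$. It has depth $O(\log M)$ and can be built in polynomial time. After adding unused features, we have $n=\Theta(M)$.

\emph{Upper bound.} Fix $\core(\Phi)$ terms of $\Phi$ that form a tautology. For each such term $t$ and all choices of bits $a_h$ and $b_i$, the term
\[
\bigwedge_{h\in S(t)}z_{h,a_h}\ \land\bigwedge_{i\in[e]}y_{i,b_i}\ \land\ t
\]
is an implicant of $f$. Together these terms cover all models of $f$ in which $z$ is plain. Each of the other values of $z$, of which there are fewer than $4^R=2^e$, needs at most one more term. For $\neg f$, each value of $z$ needs at most $e$ terms. All these terms have $O(\log M)$ literals, so
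\[
\dnf(f)+\dnf(\neg f)=O\big(2^{c+e}\,\core(\Phi)\log^2M\big).
\]

\emph{Lower bound.} Let $\Psi$ be a DNF for $f$. For each of the $2^e$ minimal models $y$ of $P$, let $\Psi_y$ be the set of terms of $\Psi$ that are consistent with $y$ and with some plain $z$. Such a term contains every true variable of $y$ as a positive literal, since turning that variable off would falsify $f$. Hence the sets $\Psi_y$ are pairwise disjoint.

Fix $y$ and $C\in\Psi_y$, and let $J$ be the set of blocks in which $C$ has a positive literal. A random plain $z$ is consistent with $C$ with probability at most $2^{-|J|}$. Call $C$ \emph{narrow} if $|J|\ge3c/2$, and \emph{wide} otherwise. If $C$ is wide, take a plain $z$ consistent with $C$ and set all blocks outside $J$ to zero. The result $z'$ is still consistent with $C$, and $J(z')=J$. So the $x$-part of $C$ entails $g(z',x)$. It follows that there is a unique $t$ with $S(t)\subseteq J$, and that the $x$-part of $C$ entails $t$. In particular, $|J|\ge c$.

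Suppose that $|\Psi_y|<2^{3c/2}/2$. Then at least half of the plain $z$ are consistent with no narrow term of $\Psi_y$. For such a $z$ we have $f(z,y,x)=1$ for all $x$, so the $x$-parts of the wide terms consistent with $z$ form a tautology. Each of them entails a term of $\Phi$, so there are at least $\core(\Phi)$ of them. Averaging over $z$ gives $2^{-c}|\Psi_y|\ge\core(\Phi)/2$. Since $2^{c/2}\ge M\ge\core(\Phi)$, the same inequality holds if $|\Psi_y|\ge2^{3c/2}/2$. Summing over $y$, we get
\[
\terms(f)\ge2^{c+e-1}\core(\Phi).
\]

By Lemma \ref{lem:transfer}, the optimum of each tree problem lies between $\terms(f)$ and $\dnf(f)+\dnf(\neg f)$. The gap between true and false instances is therefore $\Omega(M^{1-2\delta}/\log^2M)$, which exceeds $n^{1-\eps}$ for large $M$. Membership in $\Sigma_2^p$ was noted in the previous section.
\end{proof}

\subsection{Bounds in the Length of the Tree}

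The tree in the previous proof is larger than the gap by a high power. It reads every block, and it needs the formula $P$ to outweigh the cost of covering the selectors that are not plain. The next construction avoids both losses. A selector that is to be tested now carries notes saying which blocks the tree may skip. The same notes let us cover all the non-plain selectors with few terms.

\begin{lemma}\label{lem:embed}
Fix integers $2\le D<r$, and put $c=r^2$ and $d=Dc$. Given a sufficiently large prime $p$ and a 3-DNF $\Phi$ with at most $p^{c-Dr}$ terms, one can build in time polynomial in $p$ an ordered Boolean tree $T$ computing a non-constant function $f$, such that
\begin{enumerate}
\item $T$ has at most $p^c$ features and $\len T=O(p^{d+r+5})$,
\item $\dnf(f)=O(p^{c+6}+p^c\,\core(\Phi))$, and
\item $\terms(f)=\Omega(\min\{p^d,\ p^c\,\core(\Phi)\})$.
\end{enumerate}
The hidden constants depend only on $D$ and $r$.
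\end{lemma}
\begin{proof}
We first assign to each term $t$ of $\Phi$ a tuple $(S_1(t),\dots,S_r(t))$ of $r$-element subsets of $[p]$, so that the tuples of different terms differ in at least $D$ coordinates. This can be done greedily. With $Q=\binom pr$, each choice excludes at most $2^rQ^{D-1}$ of the $Q^r$ tuples, and $Q^{r-D+1}/2^r\ge p^{c-Dr}$ for large $p$.

\emph{The selector.} We identify $[p]$ with the field $\mathbb F_p$. The variables $z$ are divided into $r$ \textbf{groups}. Each group has $p$ \textbf{blocks}, and each block has $p$ \textbf{rows}. The first $c$ blocks of a group form its \textbf{head}. A \textbf{profile} is a vector $v\in\{0,\dots,c\}^r$ with $v_1+\dots+v_r<d$, so there are $O(1)$ profiles. A row has $p+O(1)$ variables, just enough to hold a string $01\langle v\rangle\langle J\rangle$. Here $\langle v\rangle$ is a fixed-length code of a profile and $\langle J\rangle$ is the characteristic vector of a set $J\subseteq[p]$. In total there are $O(p^3)$ selector variables. We use three kinds of content for a block.
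\begin{itemize}
\item It is \textbf{blank} if all its variables are $0$.
\item It holds the \textbf{letter} $a$ if row $a$ consists of ones and the other rows of zeros.
\item It holds the \textbf{note} $(v,J)$ if one row is $01\langle v\rangle\langle J\rangle$ and the other rows consist of zeros.
\end{itemize}
A \textbf{state} of a group is a partial assignment to its variables of one of the following two kinds.
\begin{itemize}
\item A \textbf{word} is given by a polynomial $F$ over $\mathbb F_p$ of degree less than $c$. Each block $h$ holds the letter $F(h)$.
\item A \textbf{$(v,J)$-probe} is defined for a profile $v$ and a set $J\subseteq[p]$ with $|J|<c$. The first head block outside $J$ holds the note $(v,J)$, in any row. All other blocks outside $J$ are blank. The head blocks in $J$ hold arbitrary letters, and the other blocks in $J$ are left unassigned.
\end{itemize}
Every state assigns the whole head and is determined by it. Hence distinct states of a group are inconsistent. There are $p^c$ words. For a given $v$, there are at most $2^cp^{j+1}$ probes with $|J|=j$. Indeed, we choose which head blocks lie in $J$, a letter for each of them, the remaining elements of $J$, and the row of the note. So a group has $O(p^c)$ states.

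For group $g$, a profile $v$ \textbf{allows} the words if $v_g=c$, and it allows the $(v,J)$-probes with $|J|=v_g$ if $v_g<c$. A \textbf{test} with profile $v$ consists of an allowed state for each group. Fewer than $D$ of these states are words. Thus every test contains a probe, and so it determines its profile. Distinct tests are inconsistent, and there are $O(p^{d-1+r})$ tests in all.

Consider a test that has a $(v,J_g)$-probe in each group $g$ with $v_g<c$. A term $t$ of $\Phi$ \textbf{passes} the test if $S_g(t)\subseteq J_g$ for all these groups $g$. The sets $S_g(t)$ for these groups determine $t$, since fewer than $D$ coordinates are missing. Hence at most $2^d$ terms pass. We define
\[
f(z,x)=0\iff z\text{ extends a test, and $x$ satisfies no term that passes it.}
\]
Call $z$ \textbf{plain} if every group holds a word. Then $f(z,x)=1$ for all plain $z$ and all $x$. No term passes a test with profile $(0,\dots,0)$, so $f$ is not constant.

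\emph{Proof of 1.} Order the selector variables group by group, with the head first in each group. Two distinct tests first differ in the head of some group, at a variable that both of them assign. The tests therefore form the branches of a binary trie that respects this order. Complete the trie to a decision tree by adding a leaf of class $1$ wherever a child is missing. At the end of each test, read the at most $3\cdot2^d$ variables of the passing terms in a fixed order. The resulting tree computes $f$. It has depth $O(p^3)$ and $O(p^{d+r+2})$ leaves, which gives the bound on $\len T$. The number of features is at most $3p^{c-Dr}+O(p^3)\le p^c$.

\emph{Proof of 2.} We may assume that $\Phi$ is a tautology. Fix a set $\Phi_0$ of $\core(\Phi)$ terms that form a tautology. A \textbf{$v$-tag} in group $g$ is a term saying that a specified row in the head of $g$ begins with $01\langle v\rangle$. There are $O(p)$ tags, each of size $O(1)$. Since tests assign all heads completely, we have the following.
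\begin{quote}
$(*)$ If $z$ extends a test and satisfies a $v$-tag in group $g$, then the test has profile $v$, and the tagged row is the row of the note in group $g$.
\end{quote}
We use four families of conjunctions, omitting those that are contradictory.
\begin{enumerate}
\item[(A)] For each group, terms that cover exactly the assignments in which the group extends no state. The trie of the states yields $O(p^{c+3})$ such terms, each of size $O(p^3)$.
\item[(B)] The conjunctions of a $v$-tag with a state of some group that $v$ does not allow for that group. There are $O(p^{c+1})$ of them, each of size $O(p^3)$.
\item[(C)] For a term $t$ of $\Phi$ and a profile $v$, choose a $v$-tag in each group $g$ with $v_g<c$. Take the conjunction of $t$, these tags, and the variables at the positions $S_g(t)$ in the field $\langle J\rangle$ of each tagged row. This gives $O(p^{c-Dr}p^r)$ terms of size $O(1)$.
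\item[(D)] For $t\in\Phi_0$, choose a row in block $h$ of group $g$ for all $g\in[r]$ and $h\in S_g(t)$. Take the conjunction of $t$ and the first variables of these $c$ rows. This gives $p^c\,\core(\Phi)$ terms of size $O(1)$.
\end{enumerate}
The total size is as claimed. We check that all these terms are implicants of $f$. The terms in (A) are inconsistent with every test, and by $(*)$ so are those in (B). Suppose that $(z,x)$ satisfies a term in (C) or (D) built from $t$, and that $z$ extends a test. Then $t$ passes the test. For (C) this follows from $(*)$. For (D) it holds because, in a $(v,J)$-probe, all rows of blocks outside $J$ begin with $0$. Since $x$ satisfies $t$, we get $f(z,x)=1$.

Conversely, let $f(z,x)=1$. If some group extends no state, then (A) covers $(z,x)$. If $z$ is plain, then (D) covers it, because $x$ satisfies some term of $\Phi_0$. In the remaining case some group extends a $(v,J)$-probe, so $z$ satisfies a $v$-tag. If the state of some group is not allowed by $v$, then (B) covers $(z,x)$. Otherwise $z$ extends a test with profile $v$. Then $x$ satisfies a passing term, and (C) covers $(z,x)$.

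\emph{Proof of 3.} Let $\Psi$ be a DNF for $f$, and let $C$ be a term of $\Psi$ that is consistent with some plain $z$. Let $W_g$ be the set of words of group $g$ that are consistent with $C$. Let $J_g$ be the set of blocks on which all words in $W_g$ agree, and put $v_g=\min(|J_g|,c)$. Any $c$ values of a random polynomial of degree less than $c$ are independent and uniform. So a random plain $z$ is consistent with $C$ with probability at most
\begin{equation}\label{eq:density}
p^{-(v_1+\dots+v_r)}.
\end{equation}
Call $C$ \emph{narrow} if $v_1+\dots+v_r\ge d$, and \emph{wide} otherwise.

We claim that a wide term $C$ is consistent with a test that has profile $v$ and uses the sets $J_g$ in its probes. If $v_g=c$, take the word in $W_g$. Suppose that $v_g<c$. In the head blocks that lie in $J_g$, take the letters common to all of $W_g$. In each block outside $J_g$, two different letters $a$ and $a'$ are consistent with $C$. Therefore $C$ has no positive literal in that block, and no literal at all in row $a$. We may thus leave the block blank or write any note in row $a$. This gives a $(v,J_g)$-probe consistent with $C$, and the claim follows.

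Since $C$ is an implicant of $f$, its $x$-part entails the disjunction of the at most $2^d$ terms that pass this test. In particular, some term passes. Hence $v_g\ge r$ for every $g$, and the probability \eqref{eq:density} is at most $p^{-c}$.

Now suppose that $|\Psi|<p^d/2$. Then at least half of the plain $z$ are consistent with no narrow term. For each such $z$, the $x$-parts of the wide terms consistent with $z$ form a tautology. Replacing each $x$-part by its passing terms gives a tautology made of terms of $\Phi$. So $\core(\Phi)$ is finite, and at least $\core(\Phi)/2^d$ wide terms are consistent with $z$. Averaging over $z$ gives $p^{-c}|\Psi|\ge\core(\Phi)/2^{d+1}$.
\end{proof}

Taking $D=2$ yields our main lower bound. Note that its first case bounds the number of literals, while its second case bounds even the number of terms.

\begin{theorem}\label{thm:main}
For every $\eps>0$, the following two cases are $\Sigma_2^p$-hard to distinguish, given an ordered Boolean tree $T$ over $n$ features with $\len T\le n^{2+\eps}$ that computes a function $f$:
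\[
\dnf(f)\le n^{1+\eps}\qquad\text{and}\qquad\terms(f)>n^{2-\eps}.
\]
\end{theorem}
\begin{proof}
Let $D=2$, fix $r>\max(6,3/\eps)$, and put $c=r^2$. Take $\Phi$ and $M$ from Theorem \ref{thm:core} with $\delta=1/r$. By Bertrand's postulate, we can find a prime $p$ with $M\le p^{c-2r}=O(M)$. Apply Lemma \ref{lem:embed}, and add unused features so that $n=p^c$. Then $M=\Theta(n^{1-2/r})$ and $\len T=O(n^{2+2/r})$. For a true instance,
\[
\dnf(f)=O(p^{c+6}+nM^{1/r})=O(n^{1+1/r}).
\]
For a false instance,
\[
\terms(f)=\Omega(\min\{n^2,\ nM^{1-1/r}\})=\Omega(n^{2-3/r}).
\]
Since $3/r<\eps$, the constants are absorbed once the instance is padded to be large enough.
\end{proof}

\begin{corollary}\label{cor:half}
For every $\eps>0$, each tree problem is $\Sigma_2^p$-hard to approximate within $\len T^{1/2-\eps}$ on ordered trees. Two classes suffice for the rule size, rule count and class separator problems, and three classes suffice for the other two.
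\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with a small $\eps'>0$. The gap is $n^{1-2\eps'}$, which is at least $\len T^{(1-2\eps')/(2+\eps')}$. By items 1 and 3 of Lemma \ref{lem:transfer}, the gap and the length carry over to the explanation problems up to constant factors.
\end{proof}

If $\Phi$ is not a tautology at all, then item 3 of Lemma \ref{lem:embed} gives the bound $\Omega(p^d)$. A large value of $D$ then makes the gap almost as large as the tree.

\begin{theorem}\label{thm:conp}
For every $\eps>0$, each tree problem is $\coNP$-hard to approximate within $\len T^{1-\eps}$ on ordered trees, with the same numbers of classes as in Corollary \ref{cor:half}.
\end{theorem}
\begin{proof}
We reduce from the question whether a 3-DNF $\Phi$ is a tautology. Fix $D\ge3$ with $3/(D+1)<\eps$, and let $r=D+1$ and $c=r^2$. Then $c-Dr=r$. Apply Lemma \ref{lem:embed} with a sufficiently large prime $p$ that is at least the number of terms of $\Phi$ and linear in it. We have $\len T=O(p^{(D+1)c})$. If $\Phi$ is a tautology, then $\dnf(f)=O(p^{2c})$. Otherwise $\terms(f)=\Omega(p^{Dc})$. The gap is thus $\Omega(\len T^{(D-2)/(D+1)})$, and Lemma \ref{lem:transfer} completes the proof.
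\end{proof}

\begin{remark}
An ordered Boolean tree is an ordered binary decision diagram, so the lower bounds also apply to that representation. Moreover, the two class formulas have total size $\len T$. Hence minimizing a given DNF is $\Sigma_2^p$-hard to approximate within $N^{1/2-\eps}$, for both literals and terms, even if a DNF of its negation is supplied and $N$ is the size of the two together.
\end{remark}

\section{Approximation with a SAT Oracle}\label{sec:alg}

In this section we match the $\Sigma_2^p$ lower bounds. By an \textbf{oracle algorithm} we mean a randomized polynomial-time algorithm with a SAT oracle that succeeds with probability at least $2/3$. No such algorithm solves a $\Sigma_2^p$-hard problem unless the polynomial hierarchy collapses. We use the theorem of Bellare, Goldreich and Petrank \cite{bellare} that, with a SAT oracle, one can sample a uniformly random witness of an $\NP$ relation in polynomial time, with exponentially small probability of failure.

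\begin{lemma}\label{lem:halving}
Suppose that an input determines a nonempty set $U$ of points, a set of candidates, and a relation saying which candidates cover which points. Assume that points and candidates are strings of polynomial length, and that both sets and the relation are decidable in polynomial time. If some candidate covers $U$, then an oracle algorithm finds at most $\log|U|+1$ candidates that together cover $U$.
\end{lemma}
\begin{proof}
Let $\ell$ be the length of the strings. In each round, sample $2\ell+3$ independent uniform points among those not yet covered. Use the oracle to find a candidate that covers the sample. A fixed candidate that covers less than half of the remaining points covers the sample with probability at most $2^{-2\ell-3}$. There are at most $2^\ell$ candidates. So with probability at least $7/8$, none of the first $\ell+1$ rounds fails to halve the remaining set. In that case the set is empty after $\lfloor\log|U|\rfloor+1$ rounds.
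\end{proof}

\begin{theorem}\label{thm:alg}
Each of the four tree problems that minimize size has an oracle algorithm with approximation factor $n+2$. For the global contrast, class counterfactual and rule size problems, the algorithm also achieves the factors $\opt+2$ and $\sqrt{2\len T}+2$.
\end{theorem}
\begin{proof}
We start with global contrast. Let $n'$ be the number of features on which $\varphi_a$ or $\varphi_b$ depends. These features can be found in polynomial time. Each of them occurs in every solution, so $n'\le\min(n,\opt)$. We set all other features to $0$, which does not change the optimum.

Fix a bound $K$. A candidate is a triple of CNFs of total size at most $K$ with $\varphi_a\vDash\theta\land\chi$ and $\varphi_b\vDash\theta'\land\chi$. These conditions can be tested in polynomial time because the input is a tree. The points are the pairs $(x,a)$ with $x\nvDash\varphi_a$ and the pairs $(x,b)$ with $x\nvDash\varphi_b$. A candidate covers $(x,a)$ if $x\nvDash\theta\land\chi$, and it covers $(x,b)$ if $x\nvDash\theta'\land\chi$. If some candidates together cover all points, their componentwise conjunction is a solution. There are at most $2^{n'+1}$ points. So for $K=\opt$, Lemma \ref{lem:halving} gives a solution of size at most $(n'+2)\,\opt$.

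We run this procedure for at most $n'+2$ rounds for each $K\le2\len T$, and we check the results with the oracle. We return the smallest correct result, or the path solution if that is smaller. The factor is at most $\min(n'+2,\ 2\len T/\opt)$. As $n'\le\opt$, this is at most $\sqrt{2\len T}+2$.

For rule size we argue in the same way, now with the $n'$ features on which $\varphi_a$ depends. The points are the models of $\varphi_a$, and the candidates are the DNFs of size at most $K$ that consist of implicants. This gives the factor $n'+1$. For class separators, the points are the models of $\varphi_b$ over all $n$ features. The candidates are the CNFs of size at most $K$ that are entailed by $\varphi_a$, and they cover the points that falsify them.

For class counterfactuals, put $\chi=\top$. Obtain $\theta$ by applying the rule size algorithm to the union of the classes other than $a$ and negating the result. Since $\varphi_a$ has a CNF of size at most $\opt$, we get $\size(\theta)\le\min((n'+1)\,\opt,\len T)$, and again $n'\le\opt$. Let $\theta'$ be a shortest implicant of $\varphi_b$, found with the oracle. Its size is at most $\len T$. It is also at most $\opt$, because in an optimal triple any model of the second conjunction, restricted to the variables of that conjunction, is an implicant of $\varphi_b$. The same bounds follow.
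\end{proof}

The square root in this proof comes from the fact that a solution must mention every relevant feature. No such argument applies to Theorem \ref{thm:core}, since a tautology has no relevant variables and substituting for the irrelevant ones changes its terms. The argument also fails for the rule count problem, where a few long rules may mention many features. There the following lemma takes its place.

\begin{lemma}\label{lem:autarky}
Let $f$ have a DNF with $k$ terms, and let $V$ be a set of variables. There is an assignment $\rho$ to a subset of $V$, omitting at most $k$ variables of $V$, such that $f|_\rho\vDash f$.
\end{lemma}
\begin{proof}
Choose an inclusion-maximal set $\mathcal A$ of terms of the DNF that together mention at most $|\mathcal A|$ variables of $V$. The empty set has this property, so $\mathcal A$ exists. Let $W$ be the set of these variables, so that $|W|\le k$. By maximality, every nonempty set $\mathcal B$ of the other terms mentions more than $|\mathcal B|$ variables of $V\setminus W$. By Hall's theorem, we can match each of the other terms to its own variable in $V\setminus W$ that occurs in it. Set each matched variable so as to falsify its term, and set the rest of $V\setminus W$ arbitrarily. For the resulting $\rho$ we have $f|_\rho\equiv\bigvee\mathcal A\vDash f$.
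\end{proof}

\begin{theorem}\label{thm:count}
For trees with $m$ leaves, the rule count problem has an oracle algorithm with approximation factor
\[
\min\{\,n,\ \opt+\log m,\ \sqrt m+\log m\,\}+1.
\]
\end{theorem}
\begin{proof}
Let $f$ be the function defined by $\varphi_a$. As before, we try all $k\le m$ and keep the best verified result, so it suffices to consider $k=\opt$. For each path $\pi$ of class $a$, apply Lemma \ref{lem:autarky} to the set of features that do not occur in $\pi$. The condition $f|_\rho\vDash f$ can be tested in polynomial time on a tree, so the oracle finds a suitable $\rho_\pi$. Let $U$ be the set of assignments that extend $\pi\land\rho_\pi$ for some such $\pi$. Then $|U|\le\min(2^n,m2^k)$.

We claim that any set of prime implicants of $f$ that covers $U$ covers all models of $f$. Let $x$ extend a path $\pi$ of class $a$, and let $x'\in U$ be obtained by overwriting $x$ with $\rho=\rho_\pi$. Let $C$ be a prime implicant satisfied by $x'$. Then $C$ is consistent with $\rho$, and $C|_\rho\vDash f|_\rho\vDash f$. Since $C$ is prime, it mentions no variable of $\rho$. Hence $x$ satisfies $C$, which proves the claim.

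Now apply Lemma \ref{lem:halving} to $U$, with the sets of at most $k$ prime implicants as candidates. This gives the factor $\min(n,k+\log m)+1$. If $k>\sqrt m$, the path solution has at most $m$ terms and achieves the factor $\sqrt m$.
\end{proof}

Since $m\le\len T$, this factor is $O(\sqrt{\len T})$. For the same reason, Corollary \ref{cor:half} shows that the exponent $1/2$ is also optimal for the rule count problem in terms of the number of leaves.

\section{Conclusion}

We have shown that restricting the classifier to a single decision tree does not lower the complexity of global contrastive explanations in CNF, or of minimal rule sets. Both problems stay $\Sigma_2^p$-complete for two-class trees of logarithmic depth. In the worst case, a solver for the second level of the polynomial hierarchy is thus needed even for the type of classifier used in the case studies of \cite{geibinger}, unless the hierarchy collapses. With three classes allowed, we also determined the exponents of approximability in the length of the tree. Under the assumptions stated in the introduction, they are $1$ in polynomial time and $1/2$ for randomized algorithms with a SAT oracle.

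Two cases remain open in terms of the length, although their exponent in the number of features is settled by Theorems \ref{thm:shallow} and \ref{thm:alg}. For global contrasts of trees with exactly two classes, we have not proved the lower bounds of Table \ref{tab:results}. For separators in the presence of a third class, we do not have a square-root algorithm. It would also be interesting to know whether the algorithms of Section \ref{sec:alg} can be made deterministic.

\end{document}
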